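# For Most Large Underdetermined Systems, Stability of ℓ¹ Minimization Follows from a Lower Bound on Finitely Many Integer Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Phi$ be an $n$ by $m$ matrix, $m\le An$, whose columns are independent and uniform on the unit sphere. Donoho proved that, with overwhelming probability, every solution $\hat\alpha_{1,\epsilon}$ of

$$\min\|\alpha\|_1 \text{ subject to } \|y-\Phi\alpha\|_2\le\epsilon$$

lies within distance $C\epsilon$ of every feasible vector having fewer than $\rho(A)\,n$ nonzeros, simultaneously for all $y$ and $\epsilon$.

We give a short proof from first principles. It is enough that $\Phi$ should not shrink too much any sum of $k$ signed coordinate vectors, where $k$ is about four times the sparsity. There are finitely many such sums. An induction over the columns handles each of them, and Maurey's averaging argument passes from these sums to all vectors.

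The proof covers square and underdetermined systems together and allows any $C>2$. For $C=4$ it gives $\rho(A)=1/(3000(1+\log A))$, with exception probability at most $e^{-n/60}$.

**Key Words and Phrases.** Underdetermined Linear Systems. Stable Sparse Recovery. Maurey's Empirical Method. Random Points on the Sphere.

## 1 Introduction

Finding the sparsest near-solution of $y\approx\Phi\alpha$ is a combinatorial problem. Its usual replacement is the convex program

$$(P_{1,\epsilon})\qquad \min\|\alpha\|_1 \text{ subject to } \|y-\Phi\alpha\|_2\le\epsilon .$$

Donoho [10, Theorems 2.1 and 3.1] justified the replacement for most matrices with unit columns, even when the number of nonzeros is proportional to the number of equations.

The difficulty in that theorem is uniformity, since one matrix has to serve a continuum of vectors. We show that a second-moment identity reduces this continuum to an explicit finite list.

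### 1.1 Background

The proof in [10] combines estimates for extreme and intermediate singular values, angles between random subspaces, and almost-Euclidean sections of the $\ell^1$ ball. Three shorter routes have since become standard.

The first uses the restricted isometry property. A deterministic theorem of Candès, Romberg and Tao [5], streamlined in [4], derives stability from that property by cutting the error vector into sorted blocks. Baraniuk, Davenport, DeVore and Wakin [2] verify the property using two-sided concentration, a net in each sparse coordinate sphere, and an extension from the net to the sphere.

The second uses Gordon's comparison theorem [14], Gaussian concentration, and a Gaussian width estimate [22, 7]. It gives much better values of $\rho$ than ours. For spherical columns it needs an additional renormalization. Recent accounts of these two routes are in [8] and [1].

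The third is closest to this paper. Following Rudelson and Zhou [23], Oliveira [19, Lemma 5.1] and Lecué and Mendelson [16, Lemma 2.7] used Maurey's empirical method [20] to transfer a lower bound for $\|\Phi z\|_2$ from sparse vectors to general ones. The transfer takes only a few lines. Its hypothesis, however, is a lower bound on *all* $k$-sparse vectors, that is, on the least singular value of every $k$-column submatrix. Establishing such a bound is a separate uniformity problem. Those authors, who treat heavy-tailed rows, solve it by a PAC-Bayesian argument and by Vapnik–Chervonenkis theory, respectively. For spherical columns one could use the nets of the first route.

### 1.2 This Paper

We follow the third route and remove its longest step. Maurey's random sample takes only finitely many values, so the lower bound is needed only at those values, where a union bound supplies it. Thus the proof needs no singular value estimate, no extension from a net, no upper tail bound, and no comparison or concentration theorem. Its probabilistic tools are the inequalities of Jensen and Markov and the Laplace transform of a Gaussian.

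The ingredients have the following sources.

- The computation in Lemma 2.3 is that of [19, 16]. We only weaken its hypothesis.
- Counting the values of Maurey's sample is classical in entropy estimates [6]. Bomze and de Klerk [3] compare a quadratic form on the simplex with its values on a grid, and Nesterov proved such a comparison by sampling (see [9]). Livshyts [18] uses random rounding to a lattice, in a similar spirit, to avoid operator norms.
- Lemma 2.2 is a one-sided Johnson–Lindenstrauss bound. Two-sided versions for spherical columns, with other constants, are proved by decoupling in [17, 21]. We obtain the one side we need by successive conditioning, as in the proof of Azuma's inequality.
- The inequalities (2.4) for the error vector are standard [11, 10].

Our contribution is the observation that these pieces, once the transfer is restricted to a finite set, already form a complete proof. We know of no earlier proof of the theorem along these lines.

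Section 2 contains the whole argument and relies on none of the cited results. It treats $m=n$ and $n<m<An$ at once.

### 1.3 Potential Applications

The proof uses only that the columns are independent unit vectors obeying the bound (2.5) below. It therefore applies unchanged to matrices of independent random signs $\pm1/\sqrt n$.

It also yields the almost-Euclidean sections that [10] takes as input. On the kernel of $\Phi$, inequality (2.3) gives $\|\beta\|_2\le\|\beta\|_1/(2\sqrt s)$, with $s$ of order $n/(1+\log A)$. This is the theorem of Kashin [15] in the sharp form due to Garnaev and Gluskin [13].

## 2 The Case $m\le An$

Let $\phi_1,\dots,\phi_m$ be independent and uniform on $\mathbf S^{n-1}$, and let $\Phi$ have these columns. We write $e_1,\dots,e_m$ for the coordinate vectors of $\mathbf R^m$, and $\|\alpha\|_0$ for the number of nonzeros in $\alpha$. Logarithms are natural.

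**Theorem 2.1** *Let $A\ge1$ and $0<\delta<1/2$, and let $\rho\in(0,1/5]$ be small enough that*

$$40\,\rho\log(2A/\rho)\le\delta^2. \tag{2.1}$$

*For every $n$ and every $m\le An$, the following holds with probability at least $1-\exp(-\delta^2n/8)$.*

> *For all $\epsilon\ge0$, $y\in\mathbf R^n$ and $\alpha_0\in\mathbf R^m$ with $\|y-\Phi\alpha_0\|_2\le\epsilon$ and $\|\alpha_0\|_0\le\rho n$, every solution $\hat\alpha_{1,\epsilon}$ of $(P_{1,\epsilon})$ satisfies*
> $$\|\hat\alpha_{1,\epsilon}-\alpha_0\|_2\le\frac{2\epsilon}{\sqrt{1-2\delta}} .$$

Since $\rho\log(2A/\rho)\to0$ as $\rho\to0$, condition (2.1) can always be met. Fixing any $\delta$ therefore gives both Theorem 2.1 and Theorem 3.1 of [10]. If some $\alpha_0$ satisfies the hypothesis, then so does a sparsest near-solution, and the bound applies to it as well.

### 2.1 Proof Outline

Put $s=\lfloor\rho n\rfloor$. If $s=0$, then $\alpha_0=0$ is feasible and hence is the only solution. So assume $s\ge1$, and set

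$$k=4s+1\le5\rho n\le n .$$

Our *test vectors* are the elements of the finite set

$$T=\bigl\{x_1+\dots+x_k:\ x_1,\dots,x_k\in\{\pm e_1,\dots,\pm e_m\}\bigr\},$$

where repetitions are allowed. Let $\Omega_n$ be the event that

$$\|\Phi z\|_2^2\ge(1-\delta)\|z\|_2^2\qquad\forall z\in T. \tag{2.2}$$

Section 2.2 shows that $P(\Omega_n^c)\le\exp(-\delta^2n/8)$. Section 2.3 shows that, on $\Omega_n$,

$$\|\Phi\beta\|_2^2\ge(1-\delta)\|\beta\|_2^2-\frac{\delta}{4s}\|\beta\|_1^2\qquad\forall\beta\in\mathbf R^m. \tag{2.3}$$

To deduce the theorem, let $\beta=\hat\alpha_{1,\epsilon}-\alpha_0$ and let $I$ be the support of $\alpha_0$, so that $|I|\le s$. Minimality gives

$$\|\alpha_0\|_1\ge\|\alpha_0+\beta\|_1\ge\|\alpha_0\|_1-\|\beta_I\|_1+\|\beta_{I^c}\|_1 ,$$

whence $\|\beta\|_1\le2\|\beta_I\|_1$. By Cauchy–Schwarz and the feasibility of both vectors,

$$\|\beta\|_1^2\le4s\|\beta\|_2^2,\qquad\|\Phi\beta\|_2\le2\epsilon. \tag{2.4}$$

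Substituting in (2.3), we get $4\epsilon^2\ge(1-2\delta)\|\beta\|_2^2$. QED

**Remark 1.** Take $\delta=3/8$ and $\rho=1/(3000(1+\log A))$. Then

$$\log(2A/\rho)=\log6000+\log A+\log(1+\log A)\le9(1+\log A),$$

so the left side of (2.1) is at most $0.12<\delta^2$. This gives $C=4$, with exception probability at most $e^{-9n/512}\le e^{-n/60}$. As $A\to\infty$, the order $1/\log A$ is known to be best possible, even for $\epsilon=0$ [12].

**Remark 2.** Small $\delta$ gives any $C>2$, whatever the value of $A$. No matrix with unit columns allows $C<2$ when $s\ge1$. Indeed, for $\alpha_0=2\epsilon e_1$ and $y=\epsilon\phi_1$, the solution of $(P_{1,\epsilon})$ is $0$.

### 2.2 Control of the Test Vectors

**Lemma 2.1** $P(\Omega_n^c)\le\exp(-\delta^2n/8)$.

We first treat a single vector.

**Lemma 2.2** *For each fixed $z\in\mathbf R^m$,*

$$P\{\|\Phi z\|_2^2<(1-\delta)\|z\|_2^2\}\le\exp(-\delta^2n/4).$$

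**Proof.** A uniform point $\phi$ of $\mathbf S^{n-1}$ obeys the familiar bound

$$E\,e^{\langle v,\phi\rangle}\le e^{\|v\|_2^2/(2n)},\qquad v\in\mathbf R^n. \tag{2.5}$$

To see this, write a $N(0,\frac1nI_n)$ vector as $R\phi$, with $R\ge0$ independent of $\phi$ and $ER^2=1$. The right side of (2.5) equals $E\,e^{R\langle v,\phi\rangle}$. Now compare the two power series. The odd terms vanish, and $ER^{2p}\ge1$ by Jensen's inequality.

The lemma is trivial for $z=0$, so assume $\|z\|_2=1$. Put $S_j=\sum_{i\le j}z_i\phi_i$ and $u_j=\sum_{i\le j}z_i^2$. We show by induction on $j$ that

$$E\exp(-t\|S_j\|_2^2)\le\exp(-tu_j+t^2u_j^2/n)\qquad\text{for all }t\in[0,n/2]. \tag{2.6}$$

For $j=0$ both sides equal $1$. For $j\ge1$ we have

$$\|S_j\|_2^2=\|S_{j-1}\|_2^2+z_j^2+2z_j\langle S_{j-1},\phi_j\rangle .$$

Set $\tau=t-2t^2z_j^2/n$, which lies in $[0,t]$. Integrate over $\phi_j$, using (2.5) with $v=-2tz_jS_{j-1}$, and then apply the induction hypothesis at $\tau$:

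$$\begin{aligned}
E\exp(-t\|S_j\|_2^2)&\le e^{-tz_j^2}\,E\exp(-\tau\|S_{j-1}\|_2^2)\\
&\le\exp\bigl(-tz_j^2-\tau u_{j-1}+t^2u_{j-1}^2/n\bigr)\\
&=\exp\bigl(-tu_j+t^2(u_{j-1}^2+2u_{j-1}z_j^2)/n\bigr).
\end{aligned}$$

Since $u_{j-1}^2+2u_{j-1}z_j^2\le u_j^2$, this proves (2.6).

Finally, $S_m=\Phi z$ and $u_m=1$. Markov's inequality with $t=\delta n/2$ gives

$$P\{\|\Phi z\|_2^2<1-\delta\}\le e^{t(1-\delta)}\,e^{-t+t^2/n}=e^{-\delta^2n/4}.$$

QED

**Proof of Lemma 2.1.** A test vector is determined by a multiset of size $k$ drawn from $2m$ objects. Since $2m+k\le3An$ and $k!\ge(k/e)^k$,

$$|T|\le\binom{2m+k-1}{k}\le\Bigl(\frac{3eAn}{k}\Bigr)^{k}\le\Bigl(\frac{3eA}{5\rho}\Bigr)^{5\rho n}\le e^{\delta^2n/8}.$$

The third inequality holds because $k\le5\rho n$ and $x\mapsto(3eAn/x)^x$ increases on $(0,3An]$. The fourth follows from (2.1) and $3e/5<2$. Now sum the bound of Lemma 2.2 over $z\in T$. QED

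### 2.3 From Test Vectors to All Vectors

**Lemma 2.3** *Every matrix $\Phi$ with unit columns that satisfies (2.2) also satisfies (2.3).*

**Proof.** Here $\Phi$ is fixed. By homogeneity we may assume $\|\beta\|_1=1$. Let $X_1,\dots,X_k$ be independent, each equal to $\operatorname{sgn}(\beta_i)e_i$ with probability $|\beta_i|$, and let $Z=X_1+\dots+X_k$. Then $EX_j=\beta$ and $\|X_j\|_2=\|\Phi X_j\|_2=1$. Expanding the squares gives

$$E\|Z\|_2^2=k+k(k-1)\|\beta\|_2^2,\qquad E\|\Phi Z\|_2^2=k+k(k-1)\|\Phi\beta\|_2^2 .$$

Every value of $Z$ lies in $T$, so (2.2) implies $E\|\Phi Z\|_2^2\ge(1-\delta)E\|Z\|_2^2$. Dividing by $k(k-1)$,

$$\|\Phi\beta\|_2^2\ge(1-\delta)\|\beta\|_2^2-\frac{\delta}{k-1}.$$

As $k-1=4s$, this is (2.3). QED

This completes the proof of Theorem 2.1.
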